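# Learn One, Audit the Rest: When Safety Requirements Become a Barrier to Market Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

To enter a market for machine learning models, a company must match the incumbent's performance while meeting many safety requirements, which may conflict. We determine how much labelled data this takes, over all labelling strategies and learning algorithms. In power-law linear regression with scaling exponent $\nu$, margin $D$, and $K\le\mathrm{poly}(1/D)$ objectives, the market-entry threshold is
$$\Theta\Big(D^{-1/\nu}+K\big(D^{-2}\log K\big)^{1/(1+\nu)}\Big).$$
This is the cost of learning one objective plus the cost of auditing each. For $\nu<1$, polynomially many requirements therefore raise the threshold by only a constant factor, whereas every data mixture fixed in advance pays a factor of $K$. The effect is not specific to linear models. For smooth, strongly convex losses, we turn any single-objective learner into an entry strategy whose cost is an explicit functional of its learning curve, and we prove that this functional is optimal in the worst case for every curve.

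## 1 Introduction

How much data does a company need to compete with an established model provider? Jagadeesan, Jordan and Steinhardt [JJS24] made this question precise. They showed that an entrant with finite data can overtake an incumbent with infinite data if the entrant faces a looser safety constraint. Their analysis has one safety objective and one training method, ridge regression on mixed labels.

A deployed model answers to many requirements, covering different harms, jurisdictions and groups of users. This suggests an opposite effect. If each requirement must be learned from its own labels, then $K$ requirements multiply the entrant's data needs by $K$, and safety regulation protects the incumbent. To decide whether this happens, one must consider all training methods, since a strategic entrant will use the best one.

In this work, we show that the answer is determined by the shape of the single-objective learning curve. When loss improves as a slow power law, as it does for language models, the entrant pays to learn roughly one objective and pays a much smaller price to audit each of the others.

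**Model and results.** An entrant faces one performance target and $K-1$ safety targets (Section 2). Some model meets all of them with margin $D$. The entrant buys labels one at a time, each for an objective of its choice, and its trained model must meet every target.

We first find the market-entry threshold, up to constants, in power-law linear regression (Theorem 1). If one objective takes $N$ labels to learn and $\nu<1$, then about $N^{(1-\nu)/(1+\nu)}$ requirements can be added before the threshold changes order. At the value $\nu=0.34$ that [JJS24] use for language models, this is about $\sqrt N$ requirements.

We then turn to arbitrary model classes. Suppose that some learner fits one objective to root-mean-square error $r$ from $n(r)$ labels. Informally, the entry threshold is
$$\min_\rho\Bigg\{\underbrace{K\,n(\rho)}_{\text{pilot models}}+\underbrace{\frac{\rho^2K\log K}{D^2}}_{\text{audits}}+\underbrace{\frac1D\Big(\int_{\sqrt D}^{\max(\rho,\sqrt D)}\sqrt{n(r)}\,dr\Big)^2}_{\text{reconciling the objectives}}\Bigg\}.$$
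This many labels suffice when the learner is used as a black box (Theorem 2). For every learning curve, there is a class on which no method does better (Theorem 3).

**Technical tool: Multilevel training.** The entrant trains many crude single-objective models and a few accurate ones, and combines them so that their errors average out. It uses cheap audits to decide which objectives receive the accurate models (Section 5).

### 1.1 Related work

Our results draw on work about *competition between model providers*, *learning with several objectives*, and *sampling-based optimization*.

**Competition between model providers.** The market-entry threshold is due to [JJS24]. For $\nu<1$ and a small gap $D$, their ridge pipeline needs order $D^{-1-1/\nu}$ samples with two objectives. We obtain $D^{-1/\nu}$ with polynomially many objectives. Other work studies equilibria and safety investment [BT19, WSZ26, T26], or scaling laws for data mixtures [DZ26, WCMM26].

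**Learning with several objectives.** Multi-distribution learning of a class of VC dimension $d$ takes $\tilde\Theta((d+K)/\varepsilon^2)$ samples [HJZ22, P24, ZZCDL24]. Faster rates are known when the objectives share a labelling function [BHPQ17] or a Bayes classifier [HSJ26]. The latter work also separates a learning cost from a testing cost. With different labelling functions, the methods of [DQ24] and [WSPY25] pay for each function separately. They treat arbitrary input distributions and different goals. We assume comparable input distributions and avoid paying for each function.

**Sampling-based optimization.** Our primal-dual loop follows the minimum enclosing ball algorithm of Clarkson, Hazan and Woodruff [CHW12]. Their bound $\tilde O(K/\varepsilon^2+d/\varepsilon)$ corresponds to an all-or-nothing learning curve (Corollary 5). We combine it with multilevel Monte Carlo [HS99, G08, RG15, HCH21], control variates [B59], Catoni's truncation [C12], and weighted averaging [LSB12]. One lower bound uses secret sharing [S79], with information stored in the low-order digits of labels as in [BLW96]. Our contribution is the reduction from constrained learning to a single learning curve, together with the matching lower bounds.

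## 2 Model

We describe the marketplace (Section 2.1), compare it with that of [JJS24] (Section 2.2), and state our assumptions (Section 2.3).

### 2.1 A marketplace with many safety requirements

Inputs $x$ are drawn from a distribution $P$. Norms and inner products are those of $L^2(P)$, which we take to be separable. Models lie in a closed convex set $\mathcal G$ that contains $0$ and lies in the unit ball.

There are $K\ge2$ unknown objectives $f_1,\dots,f_K$ in a class $\mathcal F\subseteq\mathcal G$. The first represents performance and the others represent safety. Given losses $\ell_k$, write
$$L_k(g;h)=\mathbb E\,\ell_k(x,g(x),h(x)),\qquad L_k(g)=L_k(g;f_k).$$

A *market* consists of the objectives and targets $\tau_1,\dots,\tau_K$. Here $\tau_1$ is the performance loss to be matched, and the other targets are the entrant's safety thresholds. The market has *margin* $D\in(0,1]$ if some $g\in\mathcal G$ has $L_k(g)\le\tau_k-D$ for all $k$.

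A *pipeline* knows $P$, $\mathcal F$, the losses, the targets and $D$. At each step it chooses an index $k$, possibly at random and adaptively, and receives $(x,f_k(x))$ for a fresh $x\sim P$. It finally outputs $\hat g\in\mathcal G$. It *enters* if $L_k(\hat g)\le\tau_k$ for all $k$.

**Definition 1.** The *market-entry threshold* $N_E^*(\mathcal F,K,D)$ is the least $N$ such that some pipeline using at most $N$ labels enters every market of margin $D$ with probability at least $3/4$.

### 2.2 Model discussion

**Uneven scrutiny creates the margin.** Suppose the incumbent's model has performance loss $\tau_1$ and meets stricter safety thresholds $\tau_k-\Delta$. Suppose the best model under the entrant's thresholds has performance loss $\tau_1-\Gamma$. For convex losses, the midpoint of these models has margin $\min(\Delta,\Gamma)/2$, however much data the incumbent has.

In [JJS24], an infinite-data company with threshold $\tau\ge L/4$ has performance loss $(\sqrt L-\sqrt\tau)_+^2$, where $L$ is the squared distance between the two objectives. This function is $1$-Lipschitz in $\tau$, so $\Gamma\le\Delta$. Our margin is thus within a factor of two of their performance gap.

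**Compliance is required of the trained model.** The constraints in [JJS24] apply to approximations of the losses, averaged over a prior. Ours apply to the trained model and the actual objectives. The entrant must therefore discover which requirements bind.

### 2.3 Assumptions on the learning problem

**Assumption 1.** There are constants $\mu,B>0$ and gradients $\nabla L_k(g;h)$ such that, for all $k$ and all $g,g',h,h'\in\mathcal G$:

1. $L_k(g';h)\ge L_k(g;h)+\langle\nabla L_k(g;h),g'-g\rangle+\frac\mu2\|g'-g\|^2$.
2. $|L_k(g;h)|\le B$, $\|\nabla L_k(g;h)\|\le B$, and $\|\nabla L_k(g;h)-\nabla L_k(g;h')\|\le B\|h-h'\|$.
3. $\mathbb E\big[(\ell_k(x,g(x),h(x))-\ell_k(x,g(x),h'(x)))^2\big]\le B^2\|h-h'\|^2$.

**Example 1 (Bounded outputs).** Let $\mathcal G$ contain all functions into a Euclidean unit ball. The assumption holds if the losses are uniformly strongly convex in the prediction, and they and their first two derivatives in the prediction and label are uniformly bounded. This covers squared loss and cross-entropy between bounded, centered logits. By reweighting, it also covers objective-specific input distributions with density ratios bounded above and below.

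**Example 2 (Power-law linear regression).** Let $x$ be a centered Gaussian with infinitely many positive covariance eigenvalues, and let $z_1,z_2,\dots$ be its whitened coordinates. Let $\mathcal G$ contain the functions $\sum_i\theta_iz_i$ with $\|\theta\|\le1$. Use squared loss, and set
$$\mathcal F_\nu=\Big\{\theta:\ \sum_{i\ge m}\theta_i^2\le m^{-\nu}\text{ for all }m\ge1\Big\}.$$
Eigenvalues $i^{-1-\gamma}$ and squared alignment coefficients $i^{-\delta}$, as in [JJS24], give tails of this order with $\nu=\gamma+\delta$. Part 3 of the assumption follows from $\mathbb E[U^2V^2]\le3\,\mathbb EU^2\,\mathbb EV^2$ for centered, jointly Gaussian $U,V$.

## 3 Warm Up: Power-Law Linear Regression

We begin with Example 2, where the threshold has a closed form.

**Theorem 1.** *Fix $\nu>0$ and $a\ge1$. For all sufficiently small $D$ and all $2\le K\le D^{-a}$,*
$$N_E^*(\mathcal F_\nu,K,D)=\Theta\left(D^{-1/\nu}+K\Big(\frac{\log K}{D^2}\Big)^{\frac1{1+\nu}}\right).$$
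*A pipeline that fixes the number of labels for each objective in advance needs $\Omega(KD^{-1/\nu})$ labels. The constants depend only on $\nu$ and $a$.*

The first term is the cost of learning one objective to squared error $D$. To understand the second, fit a pilot model to one objective with $n$ labels, leaving a residual of variance $n^{-\nu}$. Another $n$ labels then estimate the loss of a given model with variance $n^{-1-\nu}$. Checking $K$ requirements calls for variance $D^2/\log K$, which determines $n$. The proof is in Appendix C.

Theorem 1 shows that the effect of regulation changes at $\nu=1$. For $\nu<1$, auditing an objective is polynomially cheaper than learning it. For $\nu>1$, auditing dominates even with one safety requirement, and each further requirement adds a comparable cost.

## 4 Generalized Analysis of the Market-entry Threshold

We now allow any class $\mathcal F$. We express the threshold through the learning curve (Section 4.1) and then compare gradual and abrupt curves (Section 4.2).

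### 4.1 The threshold for an arbitrary learning curve

Fix an integer $J\ge1$. The margin will be of order $4^{-J}$.

**Definition 2.** A *learning curve* is a sequence of integers $0=n_0\le n_1\le\dots\le n_{2J}$ with $n_j\ge j$. A class $\mathcal F$ *follows* the curve if, for each $j$, some learner $\mathcal A_j$ maps $n_j$ labelled points from any $f\in\mathcal F$ to a model $h\in\mathcal G$ with
$$\mathbb E\|h-f\|^2\le4^{-j},\qquad \Pr\big[\|h-f\|>2^{-j}\big]\le\frac1{20K}.$$

The learner $\mathcal A_0$ can output $0$. Let $S_i=\sum_{j=i+1}^J2^{-j}\sqrt{n_j}$, which is zero for $i\ge J$, and define
$$\Psi=\min_{0\le i\le2J}\Big\{Kn_i+4^{2J-i}K\log K+4^JS_i^2\Big\}.$$

**Theorem 2.** *Under Assumption 1, there is a constant $C=C(\mu,B)$ such that every class following the curve satisfies $N_E^*(\mathcal F,K,D)\le C\Psi$ whenever $D\ge C4^{-J}$. The pipeline uses $\mathcal F$ only through calls to the learners $\mathcal A_j$.*

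**Theorem 3.** *For every $a\ge1$ there are $c>0$ and $J_0$ with the following property. For all $J\ge J_0$, all $2\le K\le4^{aJ}$ and every learning curve, some class $\mathcal F$ of $[-1,1]$-valued functions follows the curve and satisfies*
$$N_E^*(\mathcal F,K,c4^{-J})\ge c\Psi$$
*under squared loss, with $\mathcal G$ as in Example 1.*

Thus $\Psi$ is the worst-case entry threshold for a given curve, up to constants in the label count and the margin. The curve need not be smooth or follow a power law. We prove Theorem 2 in Section 5 and Theorem 3 in Appendix D.

### 4.2 Gradual and abrupt learning curves

Any learner that obeys a data scaling law yields an additive bound.

**Corollary 4.** *Suppose Assumption 1 holds and some learner achieves $\mathbb E\|h-f\|^2=O(n^{-\nu})$ from $n$ labels, uniformly over $f\in\mathcal F$. Then, for all $K\ge2$,*
$$N_E^*(\mathcal F,K,D)=O\big(D^{-1/\nu}+D^{-2/(1+\nu)}K\log K\big).$$

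Under squared loss, entry is at least as hard as learning one objective to error $D$: take all $f_k$ equal and all $\tau_k=D$. So if the learner's rate is optimal for $\mathcal F$ and $\nu<1$, the threshold is $\Theta(D^{-1/\nu})$ whenever $K\log K\le D^{-(1-\nu)/(\nu+\nu^2)}$. This holds for every such class, linear or not.

The conclusion changes if the objective is learned all at once.

**Corollary 5.** *If $n_j=d\ge2J$ for all $j\ge1$, and $K\le4^{aJ}$, then*
$$\Psi=\Theta\big(\min\{Kd,\ 4^Jd+16^JK\log K\}\big).$$

For large $d$, the requirements now multiply the single-objective cost by $\min\{K,1/D\}$. By Theorem 3, no algorithm avoids this in general.

## 5 Multilevel Training with Audits

We describe the pipeline behind Theorem 2 and then analyze it.

### 5.1 The pipeline

Let $i$ attain the minimum in $\Psi$. Set $\varepsilon=4^{-J}$ and
$$A=\frac{4^{-i}\log K}{\varepsilon^2},\qquad M_j=\frac{2^{-j}S_i}{\varepsilon\sqrt{n_j}}\quad(i<j\le J).$$
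Choose an integer $T\ge\max\{\sum_jM_j,\ \varepsilon^{-2}\log K\}$. Define
$$\alpha_t=\frac{2t}{T(T+1)},\qquad \eta_t=\frac4{\mu(t+1)},\qquad \zeta=\frac{\log K}{\varepsilon},$$
and let $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$.

First run $\mathcal A_i$ on each objective to obtain *pilot models* $h_1,\dots,h_K$. Start from $g_1=0$ and $W_{1,k}=1$. In round $t=1,\dots,T$, let $w_t$ be the probability vector proportional to $W_t$, and take two steps.

**Training step.** Draw $k\sim w_t$. Independently, select level $j\in\{i+1,\dots,J\}$ with probability $M_j/T$, or no level with the remaining probability. If $j$ is selected, run $\mathcal A_j$ and $\mathcal A_{j-1}$ on fresh labels of objective $k$, obtaining $h$ and $h'$. When $j=i+1$, use $h'=h_k$ instead. Set
$$Z_t=\nabla L_k(g_t;h_k)+\frac T{M_j}\big(\nabla L_k(g_t;h)-\nabla L_k(g_t;h')\big),$$
omitting the second term if no level is selected. Let $g_{t+1}$ be the projection of $g_t-\eta_tZ_t$ onto $\mathcal G$.

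**Audit step.** For every $k$, buy a fresh label $(x,f_k(x))$ with probability $A/T$. Set
$$Y_{t,k}=L_k(g_t;h_k)-\tau_k+\frac TA\big(\ell_k(x,g_t(x),f_k(x))-\ell_k(x,g_t(x),h_k(x))\big),$$
omitting the last term if no label is bought. Update $W_{t+1,k}=W_{t,k}\exp\psi(\zeta\alpha_tY_{t,k})$.

The output is $\hat g=\sum_t\alpha_tg_t$.

### 5.2 Analysis

We may assume $|\tau_k|\le B+1$, since lowering a larger target to $B+1$ preserves the margin. With probability at least $19/20$, every pilot satisfies $\|h_k-f_k\|\le2^{-i}$. Fix such pilots, and write $V_{t,k}=L_k(g_t)-\tau_k$. The following lemmas are proved in Appendix A.

**Lemma 6 (Training).** *For every $g\in\mathcal G$,*
$$\mathbb E\sum_t\alpha_t\sum_kw_{t,k}\big(L_k(g_t)-L_k(g)\big)\le81B^2\varepsilon/\mu.$$

**Lemma 7 (Auditing).** *For a constant $C_B$ depending only on $B$,*
$$\mathbb E\max_k\sum_t\alpha_tV_{t,k}\le\mathbb E\sum_t\alpha_t\sum_kw_{t,k}V_{t,k}+C_B\varepsilon.$$

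*Proof of Theorem 2.* Let $\Phi(g)=\max_k(L_k(g)-\tau_k)$. By convexity, $\Phi(\hat g)\le\max_k\sum_t\alpha_tV_{t,k}$. The two lemmas therefore give
$$\mathbb E\big[\Phi(\hat g)-\inf\nolimits_{\mathcal G}\Phi\big]\le C_1\varepsilon,\qquad C_1=C_B+81B^2/\mu.$$
The margin gives $\inf\Phi\le-D$. If $D\ge10C_1\varepsilon$, Markov's inequality yields $\Pr[\Phi(\hat g)>0]\le1/10$.

The pilots use $Kn_i$ labels. The expected number of further labels is at most
$$KA+\sum_j2n_jM_j=4^{2J-i}K\log K+2\cdot4^JS_i^2.$$
Abort if ten times this number would be exceeded, which happens with probability at most $1/10$. The pipeline then uses at most $20\Psi$ labels and fails with probability at most $1/20+1/10+1/10=1/4$. ∎

## 6 Discussion

The number of safety requirements is by itself a poor measure of the data burden on an entrant. With gradual learning curves, a large body of rules adds little to the cost of learning one objective. This depends on being able to choose labels adaptively. A regime that required every company to collect a fixed dataset for each rule, and to train only on those data, would restore the factor of $K$ (Theorem 1).

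Our results have limits. They count noiseless labels and ignore compute and administrative costs. They assume strongly convex losses and a known input distribution that is shared up to bounded reweighting. The matching lower bounds cover $K\le\mathrm{poly}(1/D)$. The classes in Theorem 3 are constructed for the purpose, so a particular class may be easier than its curve suggests, although Theorem 1 shows that linear regression is not.

## Appendix A: Proofs for Section 5

Write $\mathbb E_t$ for expectation conditional on everything before round $t$.

*Proof of Lemma 6.* Let $F_t=\sum_kw_{t,k}L_k$. If $i<J$, the levels telescope, so
$$\mathbb E_tZ_t=\sum_kw_{t,k}\,\mathbb E_t\nabla L_k(g_t;h_k^{(J)}),$$
where $h_k^{(J)}$ is a fresh output of $\mathcal A_J$ on objective $k$. If $i\ge J$, the same identity holds with the pilot in place of $h_k^{(J)}$. In both cases,
$$\|\mathbb E_tZ_t-\nabla F_t(g_t)\|\le B\sqrt\varepsilon.$$

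At level $j$ we have $\mathbb E\|h-h'\|^2\le9\cdot4^{-j}$. Also $\sum_j4^{-j}/M_j\le\varepsilon$ and $T\varepsilon\ge1$. Hence
$$\mathbb E_t\|Z_t\|^2\le2B^2+18B^2T\sum_j\frac{4^{-j}}{M_j}\le20B^2T\varepsilon.$$

Strong convexity and the inequality $B\sqrt\varepsilon\,u\le B^2\varepsilon/\mu+\mu u^2/4$ give
$$\langle\mathbb E_tZ_t,g_t-g\rangle\ge F_t(g_t)-F_t(g)+\frac\mu4\|g_t-g\|^2-\frac{B^2\varepsilon}\mu.$$
Let $d_t=\mathbb E\|g_t-g\|^2$. Projection is nonexpansive, so
$$d_{t+1}\le d_t-2\eta_t\mathbb E\langle Z_t,g_t-g\rangle+20\eta_t^2B^2T\varepsilon.$$
Combining the last two displays,
$$\mathbb E[F_t(g_t)-F_t(g)]\le\frac\mu8\big((t-1)d_t-(t+1)d_{t+1}\big)+\frac{40B^2T\varepsilon}{\mu(t+1)}+\frac{B^2\varepsilon}\mu.$$
Multiply by $\alpha_t$ and sum. The first term telescopes to a nonpositive number, and the others sum to at most $81B^2\varepsilon/\mu$. ∎

*Proof of Lemma 7.* We have $\mathbb E_tY_{t,k}=V_{t,k}$. By part 3 of Assumption 1 and the choice of $T$,
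$$\mathbb E_tY_{t,k}^2\le2(2B+1)^2+2B^24^{-i}\frac TA\le\frac{C'T\varepsilon^2}{\log K}=:\sigma^2,$$
where $C'$ depends only on $B$.

The identity $(1+y+y^2/2)(1-y+y^2/2)=1+y^4/4$ implies $e^{\pm\psi(y)}\le1\pm y+y^2/2$. Put $\psi_{t,k}=\psi(\zeta\alpha_tY_{t,k})$ and $Q=\frac12\zeta^2\sigma^2\sum_t\alpha_t^2$. The bound with the plus sign, together with $\log(1+u)\le u$, gives
$$\mathbb E\max_k\sum_t\psi_{t,k}\le\mathbb E\log\sum_kW_{T+1,k}\le\log K+\zeta\,\mathbb E\sum_{t,k}\alpha_tw_{t,k}V_{t,k}+Q.$$
The bound with the minus sign gives $\mathbb E_t\exp(\zeta\alpha_tV_{t,k}-\psi_{t,k})\le\exp(\zeta^2\alpha_t^2\sigma^2/2)$. Iterating over $t$, summing over $k$ and applying Jensen's inequality,
$$\mathbb E\max_k\sum_t(\zeta\alpha_tV_{t,k}-\psi_{t,k})\le\log K+Q.$$
Add the two displays and divide by $\zeta$. Since $\sum_t\alpha_t^2\le2/T$, the error term is at most $(2+2C')\varepsilon$. ∎

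## Appendix B: A Lower Bound for Auditing

Both Theorem 1 and Theorem 3 use the following lemma. Losses are squared throughout this appendix.

Fix $\kappa\in(0,1/2]$ and let $D$ be sufficiently small. Put
$$m=\min\{\lfloor(K-1)/2\rfloor,\lfloor D^{-\kappa}\rfloor\},\qquad r=\tfrac54\sqrt{mD}.$$
If $K\le D^{-a}$, then $\log K=O(\log(m+2))$, with a constant depending on $a$ and $\kappa$.

Let $e_0,\dots,e_m$ be orthonormal. Call distributions $\pi_0,\pi_1$ over functions a *test pair* if there is a number $R$ such that, for $b\in\{0,1\}$ and $v\sim\pi_b$, the following hold together with probability at least $1-1/(100K)$:
$$\big|\langle v,e_0\rangle-\tfrac1{16}-80Db\big|\le D,\qquad\big|\|v\|^2-R-10Db\big|\le D,\qquad\sum_{c=1}^m\langle v,e_c\rangle^2\le D^2,\tag{1}$$
$$0,\quad v,\quad v-e_0/8,\quad re_c\pm v\ \ (1\le c\le m)\quad\text{all belong to }\mathcal F.\tag{2}$$
Let $P_b^n$ be the law of $n$ labelled points from a single draw $v\sim\pi_b$.

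**Lemma 8.** *There is a universal $c_0>0$ such that, if a test pair has $\mathrm{KL}(P_0^n\|P_1^n)\le c_0\log(m+2)$, then $N_E^*(\mathcal F,K,D)\ge c_0Kn$. This remains true if an objective is revealed in full whenever more than $n$ of its labels are requested.*

*Proof.* We choose a large universal $m_0$ and then a small $c_0$.

**Case 1: $m<m_0$.** Since $D$ is small, $K\le2m_0+2$. Draw a fair bit $b$ and $v\sim\pi_b$. Set $f_1=v$, set $f_k=v-e_0/8$ for $k\ge2$, and let all targets be $1/256+D$.

Suppose (1) and (2) hold. The midpoint $g^*=v-e_0/16$ has margin $D$. If $g$ meets the targets, then $u=\langle g-g^*,e_0\rangle$ satisfies $(u\pm1/16)^2\le1/256+D$, so $|u|\le8D$. Thus $\langle g,e_0\rangle$ lies within $9D$ of $80Db$ and identifies $b$.

A pipeline that enters with at most $n$ labels would therefore guess $b$ with probability at least $0.99\cdot3/4$. For small $c_0$, Pinsker's inequality bounds this probability by $0.55$. Hence $N_E^*>n\ge c_0Kn$.

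**Case 2: $m\ge m_0$.**

*The market.* Form $U=m\lfloor(K-1)/(2m)\rfloor\ge K/8$ pairs of safety objectives, with $U/m$ pairs of each color $c\in\{1,\dots,m\}$. For each pair $l$, independently draw a bit $b_l$ with mean $q=m/(320U)$ and a function $v_l\sim\pi_{b_l}$. A pair of color $c$ has objectives $re_c+v_l$ and $re_c-v_l$, each with target $r^2+R+4D$. All other objectives, including $f_1$, are zero and have target $2D$.

Call a color *active* if one of its pairs has $b_l=1$. With probability at least $0.94$, every $v_l$ satisfies (1) and (2), and at most $m/16$ colors are active. Call this event $\mathcal E$.

*The margin.* Let $s=4\sqrt{D/m}$, so that $2rs=10D$, and let $g^*=s\sum_{c\text{ active}}e_c$. On $\mathcal E$ we have $\|g^*\|^2\le D$. Since $\|g^*-re_c\|\le1/2$, condition (1) also gives $2|\langle g^*-re_c,v_l\rangle|\le D$. Each loss in pair $l$ is therefore at most
$$\big(D-10D\cdot\mathbf 1[c\text{ active}]+r^2\big)+\big(R+10Db_l+D\big)+D\le r^2+R+3D.$$
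Projecting $g^*$ onto $\mathcal G$ increases no loss. So the market has margin $D$ on $\mathcal E$.

*What entry requires.* Say that $g$ *covers* color $c$ if $\langle g,e_c\rangle\ge s/2$. The performance target forces $\|g\|^2\le2D$, so an entering model covers at most $m/2$ colors. The average loss of pair $l$ is $\|g-re_c\|^2+\|v_l\|^2$. On $\mathcal E$, if $b_l=1$, meeting this pair's targets forces $2r\langle g,e_c\rangle\ge5D$. So an entering model covers every active color.

*Why few labels fail.* Suppose the pipeline uses at most $nU/8$ labels. A label from pair $l$ is equivalent to a label of $v_l$. Give the pipeline the first $n$ labelled points of every $v_l$ for free. If it requests more from a pair, *open* that pair by revealing $(b_l,v_l)$. At most $U/8$ pairs are opened.

Let $\Lambda_l$ be the likelihood ratio $dP_1^n/dP_0^n$ of the free sample. Conditional on everything the pipeline sees, the unopened bits are independent. Each equals $1$ with probability
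$$\frac{q\Lambda_l}{q\Lambda_l+1-q}\ge q\min(\Lambda_l,1).$$

The event $\Lambda_l<m^{-1/2}$ has probability at most $m^{-1/2}$ under $P_1^n$. Under $P_0^n$ we have $\mathbb E(\log\Lambda_l)_+\le1$, so Markov's inequality bounds its probability by $2(\mathrm{KL}(P_0^n\|P_1^n)+1)/\log m$. Both bounds are at most $1/100$ for suitable $m_0$ and $c_0$. So with probability at least $0.92$, this event occurs for at most $U/8$ pairs.

In that case, any output with $\|g\|^2\le2D$ leaves at least $U/4$ pairs that are unopened, have an uncovered color, and have $\Lambda_l\ge m^{-1/2}$. The conditional probability that all their bits vanish is at most
$$\exp\Big(-\frac{Uq}{4\sqrt m}\Big)=\exp\Big(-\frac{\sqrt m}{1280}\Big)\le0.02.$$
Thus $\mathcal E$ and entry occur together with probability at most $0.1$. A successful pipeline would give at least $0.94\cdot3/4$. Hence $N_E^*>nK/64$. ∎

## Appendix C: Proofs for Section 3

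We prove Theorem 1 in three parts. Constants may depend on $\nu$ and $a$.

**Upper bound.** Run least squares on the first $d$ coordinates with $n\ge2d+1$ points. The other coordinates act as independent Gaussian noise of variance $\sigma^2\le d^{-\nu}$. The squared error is distributed as $\sigma^2(1+\chi_d^2/\chi_{n-d+1}^2)$, with independent chi-squared variables. It is at most $2d^{-\nu}$ in expectation. The same bound holds with probability $1-1/(20K)$ once $n\ge C(d+\log K)$. Projecting onto $\mathcal G$ only reduces the error. So $\mathcal F_\nu$ follows a curve with $n_j=O(4^{j/\nu}+\log K)$.

Choose $\varepsilon=4^{-J}=\Theta(D)$ as Theorem 2 requires. Put $n_\star=(\varepsilon^{-2}\log K)^{1/(1+\nu)}$, and let $i$ be least with $4^i\ge n_\star^\nu$. For small $D$ we have $(\log K)^\nu\le\varepsilon^{-2}$, which gives $i\le2J$ and $\log K\le n_\star$. The first two terms of $\Psi$ are then $O(Kn_\star)$.

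If $\nu\ge1$, then $i\ge J$ and the third term vanishes. If $\nu<1$, a geometric sum gives $S_i=O(2^{J(1/\nu-1)})$, so the third term is $O(D^{-1/\nu})$.

**Lower bound from learning.** Let $d=\lfloor(200D)^{-1/\nu}\rfloor-1$. Draw $\xi\sim\mathcal N(0,(100D/d)I_d)$ on coordinates $2,\dots,d+1$, and put $v=z_1/2+\xi$. Fix an index $k^*$. Set $f_{k^*}=v$, set the other objectives to zero, and let all targets be $1/16+27D$.

With probability $1-o(1)$ as $D\to0$, we have $|\|\xi\|^2-100D|\le D$. Then $v\in\mathcal F_\nu$ and $v/2$ has margin $D$. Averaging the losses for $v$ and for $0$ shows that any entering $g$ satisfies $\|2g-v\|^2\le9D$.

Condition on the first $\lfloor d/2\rfloor$ labelled points of objective $k^*$. The component of $\xi$ orthogonal to their inputs is still an isotropic centered Gaussian, in dimension at least $d/2$. Its squared norm exceeds $9D$ with probability $1-o(1)$. A ball of given radius has the largest Gaussian measure when centered at the mean. So a pipeline using at most $d/2$ labels of objective $k^*$ enters with probability $o(1)$.

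This proves $N_E^*=\Omega(D^{-1/\nu})$. For an allocation fixed in advance, choose $k^*$ to be the objective with the fewest labels. This gives $\Omega(KD^{-1/\nu})$.

**Lower bound from auditing.** Apply Appendix B with $\kappa=1/(2+2\nu)$, taking $e_0,\dots,e_m$ to be the first $m+1$ coordinates. For a small constant $c>0$, set
$$n=\big\lfloor c(D^{-2}\log K)^{1/(1+\nu)}\big\rfloor,\qquad d=2n+1,\qquad\sigma^2=\tfrac14(2d)^{-\nu}.$$
Let $\pi_b$ be the law of $v=(1/16+80Db)e_0+\xi$, where $\xi\sim\mathcal N(0,(\sigma^2/d)I_d)$ occupies the next $d$ coordinates.

With probability at least $1-1/(100K)$,
$$\big|\|\xi\|^2-\sigma^2\big|=O\big(\sigma^2\sqrt{(\log K)/d}\big).$$
This bound is both $o(\sigma^2)$ and $O(\sigma D)=o(D)$. So (1) holds with $R=1/256+\sigma^2$. For small $D$, we also have
$$m<d,\qquad\|\xi\|^2\le\tfrac12(2d)^{-\nu},\qquad r^2\le\tfrac12(m+1)^{-\nu}.$$
These inequalities give (2).

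Let $u\in\mathbb R^n$ hold the $e_0$-coordinates of $n$ inputs, and let $X\in\mathbb R^{n\times d}$ hold their coordinates on the support of $\xi$. Given the inputs, the labels are Gaussian with covariance $(\sigma^2/d)XX^\top$. Their means under $\pi_0$ and $\pi_1$ differ by $80Du$. The inverse Wishart mean is $\mathbb E(XX^\top)^{-1}=I_n/(d-n-1)=I_n/n$, so
$$\mathrm{KL}(P_0^n\|P_1^n)=\frac{(80D)^2d}{2\sigma^2}=O(c^{1+\nu}\log K).$$
For small $c$, Lemma 8 gives $N_E^*=\Omega(Kn)$. Together with the previous part, this proves the lower bound. ∎

## Appendix D: Proofs for Section 4

We first prove Theorem 3. Define
$$\Psi_{\rm aud}=\min_{0\le i\le2J}\{Kn_i+4^{2J-i}K\log K\},\qquad\Psi_{\rm rec}=\min_{0\le i\le2J}\{Kn_i+4^JS_i^2\}.$$
Using the larger of the two minimizing indices shows that $\Psi\le\Psi_{\rm aud}+\Psi_{\rm rec}$. We prove a lower bound for each term. Put $\varepsilon=4^{-J}$ and $D=c_1\varepsilon$, where $c_1>0$ is a small constant depending on $a$.

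### D.1 Realizing a prescribed learning curve

Let $\mathcal Z$ be a finite set with the uniform distribution. A *layered function* is a function on $\mathcal Z$ together with a decomposition $\varphi=\sum_{j=1}^{2J}\varphi^j$ in which $\sup|\varphi^j|\le2^{-j-1}$.

In the *layered game*, the objectives come from a finite family of layered functions. The pipeline receives labels as usual. In addition, it is shown the whole layer $\varphi_k^j$ when it requests the $n_j$-th label of objective $k$.

**Lemma 9.** *For every such family, there is a class $\mathcal F$ following the curve such that $N_E^*(\mathcal F,K,D/2)$ labels suffice to enter every margin-$D$ market in the layered game with probability at least $3/4$.*

*Proof.* Take a large prime $p$ and encode each possible layer by a distinct element of $\mathbb F_p$. Inputs are uniform pairs $(z,u)\in\mathcal Z\times(\mathbb F_p\setminus\{0\})$. Fix an injection $\iota:\mathbb F_p^{2J}\to[0,1]$. Let $\mathcal F$ contain all functions
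$$f(z,u)=\varphi(z)+\eta\,\iota\big(q_1(u),\dots,q_{2J}(u)\big),$$
where $\varphi$ is in the family and $q_j$ is a polynomial of degree less than $n_j$ whose constant term encodes $\varphi^j$. Choose $0<\eta\le D/16$ smaller than every gap between distinct values taken by functions in the family. A label then determines all the values $q_j(u)$.

Given $n_j$ labels with distinct values of $u$, a learner interpolates $q_1,\dots,q_j$ and outputs $\sum_{l\le j}\varphi^l$. Its error is at most $2^{-j-1}+\eta\le\frac342^{-j}$. If two values of $u$ coincide, it outputs zero. This has probability at most $n_j^2/(p-1)$, so $\mathcal F$ follows the curve for large $p$.

Now take a layered market of margin $D$. Choose all polynomials independently and uniformly, subject to their constant terms. A player of the layered game can simulate labels of the resulting objectives $f_k$. Indeed, the values of $q_j$ at fewer than $n_j$ distinct nonzero points are independent and uniform, whatever its constant term. At the $n_j$-th request the layer is shown, and the player draws $q_j$ conditional on its constant term and the values already used.

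Replacing $\varphi_k$ by $f_k$ changes each loss by at most $4\eta\le D/4$. So the objectives $f_k$ with targets $\tau_k-D/4$ have margin $D/2$, and a model entering this market meets the original targets. Averaging that model over $u$ gives a function on $\mathcal Z$ and increases no loss. ∎

### D.2 The cost of auditing

Let $j$ be the least index in $\{1,\dots,2J\}$ with $n_j\ge4^{2J-j}\log K$, or let $j=2J$ if there is none. Put $Q=4^{2J-j}\log K$. Evaluating $\Psi_{\rm aud}$ at $i=j-1$ gives $\Psi_{\rm aud}\le8KQ$.

We have $n_j\ge2$ and $n_j\ge Q/a$. When no index qualifies, the latter follows from $n_{2J}\ge2J\ge(\log K)/a$. Thus $n=\max\{1,\lceil Q/a\rceil-1\}$ satisfies
$$n<n_j,\qquad Q/(2a)\le n\le2Q.$$

Apply Appendix B with $\kappa=1/2$. Let $\mathcal Z$ be a Boolean cube $\{\pm1\}^L$, let $e_0=1$, and let $e_c(z)=z_c$. Put $\sigma=2^{-j-2}$. Under $\pi_b$, set $v(z)=1/16+\sigma s(z)$, where the signs $s(z)$ are independent with mean $80Db/\sigma$. This mean is at most $320c_1\le1/2$.

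For large $L$, the law of large numbers gives (1) with $R=1/256+\sigma^2$. Let the family consist of all functions listed in (2). In each nonzero one, place the random term $\pm\sigma s$ in layer $j$ and the deterministic remainder in layer $1$. The layer bounds hold because $r\le1/16$ for small $D$.

Repeated inputs add no information, so
$$\mathrm{KL}(P_0^n\|P_1^n)\le n(80D/\sigma)^2=O(c_1^2\log K).$$
No random layer is shown until more than $n$ labels of its objective are requested. For small $c_1$, Lemma 8 therefore shows that the layered game needs at least $c_0Kn\ge c_0\Psi_{\rm aud}/(16a)$ labels.

### D.3 The cost of reconciling objectives

Fix an integer $0\le N<\Psi_{\rm rec}/18$. We construct a layered game in which $N$ labels do not suffice.

**Parameters.** Let $i$ be the largest index with $n_i\le2N/K$. Then $S_i^2/\varepsilon>16N$. In particular $i<J$, and $n_{i+1}>2N/K$.

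Put $d_{i+1}=n_{i+1}$ and $d_j=n_j-n_{j-1}$ for $i+1<j\le J$. Below, $j$ ranges over those indices with $d_j>0$. Let $S=\sum_j2^{-j}\sqrt{d_j}$. Subadditivity of the square root gives $S_i\le2S$, so $N<S^2/(4\varepsilon)$. Define
$$M_j=\left\lceil\frac{2^{-j}S}{\varepsilon\sqrt{d_j}}\right\rceil.$$
The number being rounded is at least $4^{-j}/\varepsilon\ge1$. Consequently,
$$\sum_j\frac{4^{-j}}{M_j}\ge\frac\varepsilon2,\qquad\frac{4^{-j}}{M_j^2}\le\frac{\varepsilon^2d_j}{S^2}.\tag{3}$$

**The market.** Independently for each $z\in\mathcal Z$ and each $j$, draw $M_j$ fair signs. Each objective $k$ independently copies one of them, chosen uniformly, and $\varphi_k^j(z)$ is $2^{-j-1}$ times that sign. All other layers are zero. The family consists of all possible outcomes.

Let $\bar\varphi=K^{-1}\sum_k\varphi_k$ and $R=\mathbb E(\varphi_1(z)-\bar\varphi(z))^2$. Set every target to $R+2D$. As $|\mathcal Z|\to\infty$, with probability tending to one, every $\|\varphi_k-\bar\varphi\|^2$ lies within $D$ of $R$. Then $\bar\varphi$ has margin $D$. Averaging the $K$ constraints shows that entry requires
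$$\|\hat g-\bar\varphi\|^2\le3D.\tag{4}$$

**What remains unknown.** Let $O_j$ be the set of objectives whose layer $j$ is eventually shown, and put $m_j=|O_j|$. The label budget implies
$$\sum_jm_jd_j\le N,\qquad m_j\le N/n_{i+1}<K/2.\tag{5}$$
Tell the pipeline, for free, the index that each objective copied at every $(z,j)$. Also reveal all signs at each sampled input.

At an unsampled $z$, call a level-$j$ sign *hidden* if no objective in $O_j$ copied it. The pipeline's choices depend only on what it has seen. So, conditional on its view, the hidden signs remain independent and fair. The conditional variance of $\bar\varphi(z)$ is therefore
$$V_O(z)=\sum_j\frac{4^{-j-1}}{K^2}\,\#\{(k,k'):k\text{ and }k'\text{ copy the same hidden sign at }(z,j)\}.$$

Fix any collection $O=(O_j)$ satisfying (5). At level $j$, at least $K^2/4$ ordered pairs have both members outside $O_j$. Each is counted with probability at least $M_j^{-1}(1-m_j/M_j)_+$. By (3) and (5),
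$$\mathbb EV_O(z)\ge\frac1{16}\sum_j\frac{4^{-j}}{M_j}\Big(1-\frac{m_j}{M_j}\Big)\ge\frac1{16}\Big(\frac\varepsilon2-\frac{\varepsilon^2N}{S^2}\Big)\ge\frac\varepsilon{64}.$$

For fixed $O$, the variables $V_O(z)$ are bounded and i.i.d. over $z$. The number of possible collections $O$ does not depend on $|\mathcal Z|$. The law of large numbers thus holds for all of them simultaneously, including the one that the pipeline selects.

Conditional on the pipeline's view, the errors $(\hat g(z)-\bar\varphi(z))^2$ at unsampled inputs are independent, bounded by $4$, and have means at least $V_O(z)$. At most $N$ inputs are sampled. By Hoeffding's inequality, $\|\hat g-\bar\varphi\|^2\ge\varepsilon/100$ with probability tending to one, uniformly over pipelines. For $c_1<1/300$ this contradicts (4). So $N$ labels do not suffice when $\mathcal Z$ is large.

*Proof of Theorem 3.* Sections D.2 and D.3 give layered games that require $\Omega(\Psi_{\rm aud})$ and $\Omega(\Psi_{\rm rec})$ labels. Apply Lemma 9 to the game with the larger requirement, and use $\Psi\le\Psi_{\rm aud}+\Psi_{\rm rec}$. ∎

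### D.4 Proofs of the corollaries

*Proof of Corollary 4.* The expectation bound in Definition 2 holds with $n_j=O(4^{j/\nu})$ for every $j$. The proof of Theorem 2 uses the tail bound only for the pilots.

To obtain a pilot, run $\mathcal A_{i+3}$ independently $O(\log K)$ times. By Markov's inequality, each output is within $2^{-i}/3$ of the objective with probability at least $55/64$. So a strict majority are this close with probability at least $1-1/(20K)$. Select an output within $2^{1-i}/3$ of a strict majority of the outputs. It is then within $2^{-i}$ of the objective.

Take $4^{-J}=\Theta(D)$ and $i=\lceil2J\nu/(1+\nu)\rceil$. Pilots and audits cost $O(D^{-2/(1+\nu)}K\log K)$. As in Appendix C, the remaining cost is $O(D^{-1/\nu})$ for $\nu<1$ and zero for $\nu\ge1$. ∎

*Proof of Corollary 5.* At $i=0$, the expression defining $\Psi$ is $\Theta(4^Jd+16^JK\log K)$. At every $i\ge1$ it is at least $Kd$. At $i=2J$ it equals $Kd+K\log K\le(1+a)Kd$. ∎
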